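# Chance-constrained linear programs with uncorrected sample moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear chance constraint with risk level $\epsilon$ holds for all distributions with a given mean and covariance exactly when a second order cone constraint with safety factor $\sqrt{(1-\epsilon)/\epsilon}$ holds. When the moments are estimated, existing guarantees tighten this constraint. We show that, with enough data, the optimal solution needs no such correction. Let $\epsilon\le 1/2$, and let a convex program in $n$ variables use the moments of $N\ge C_0n^4/\epsilon$ i.i.d. samples. Then the probability, over the sample and a new datum, of returning a solution that violates the new constraint is at most $\epsilon-c_0\sqrt{\epsilon/N}/n$. The constants are absolute, and the distribution is arbitrary and need not have moments. The order $n^4/\epsilon$ is best possible. For every $N$, we also give a bound with assigned confidence whose $N^{-1/2}$ term does not depend on $n$.

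## 1 Introduction

This paper concerns the uncertain program

$$\min_{x\in\mathcal X}c^Tx\quad\text{subject to:}\quad d^T\tilde x\le0,\tag{1.1}$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, $\tilde x\doteq[x^T\ 1]^T$, and $d\in\mathbb R^{n+1}$ is random. The constraint is allowed to fail with probability $\epsilon$.

Calafiore and El Ghaoui [2, Theorem 3.1], building on [10], proved that $x$ meets this requirement for all distributions with mean $\hat d$ and covariance $\Gamma$ if and only if

$$\kappa_\epsilon\sqrt{\tilde x^T\Gamma\tilde x}+\hat d^T\tilde x\le0,\qquad\kappa_\epsilon\doteq\sqrt{(1-\epsilon)/\epsilon};\tag{1.2}$$

see also [6]. In practice one usually has only the mean $\hat d_N$ and covariance $\Gamma_N$ of $N$ samples, and solves

$$\min_{x\in\mathcal X}c^Tx\quad\text{subject to:}\quad\kappa_\epsilon\sqrt{\tilde x^T\Gamma_N\tilde x}+\hat d_N^T\tilde x\le0.\tag{1.3}$$

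Two lines of work correct this substitution. The first adds margins for the estimation error, using information on the support or tails; see [2, Theorem 4.1] and [3, 4, 15]. The second uses Chebyshev inequalities with estimated moments. The scalar versions [9, 12, 14] concern a decision fixed before sampling, and increase the safety factor. The multivariate version [16] covers all decisions, but needs a factor of order $\sqrt{n/\epsilon}$. Distribution-free guarantees also exist for other procedures, such as scenario programs [1] and calibration on held-out data [8].

We show that, for $\epsilon\le1/2$ and i.i.d. data, the exact moments in (1.2) can be dispensed with. Once $N\ge C_0n^4/\epsilon$, the solution of (1.3) has expected violation probability below $\epsilon$, whatever the distribution (Theorem 3.1). This sample size is optimal up to an absolute factor (Corollary 3.1). The reason is that (1.2) is sharp only for two-valued variables with a specific frequency. Sample frequencies fluctuate, and $n$ variables are not enough for the optimizer to follow them. Section 4 gives a guarantee with assigned confidence, and Section 5 gives two applications.

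These guarantees concern the optimal solution and the distribution that generates the data. Unlike [2, Theorem 4.1], they do not certify every feasible point, or other distributions with the same moments. Our absolute constants are too large for numerical use.

### 1.1 Setup and Notation

The samples and $d$ are i.i.d., and $\Gamma_N$ is normalized by $1/N$. We break ties by the lexicographic order $\prec$ of $(c^Tx,x_1,\dots,x_n)$. The *solution* $x_N$ is the least feasible point of (1.3). Define

$$V_N\doteq\operatorname{Prob}\{d^T\tilde x_N>0\mid\text{sample}\},$$

with $V_N=0$ if there is no solution.

In proving upper bounds we assume that $\mathcal X$ is compact, so that every feasible problem has a solution. This loses nothing: a solution remains one when $\mathcal X$ is intersected with a large ball, and Fatou's lemma applies.

Throughout,

$$\nu\doteq\epsilon N,\qquad D\doteq n+2.$$

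The affine functions of $d$ form a space of dimension $D$. It contains $\ell_x(d)\doteq d^T\tilde x$ and the convex sets

$$K(x)\doteq\{1+\tau\ell_y:\ \tau\ge0,\ y\in\mathcal X,\ y\preceq x\},$$

which increase with $x$. We write $u_j$ for the value of a function $u$ at the $j$-th data point, and $\langle u,v\rangle_B\doteq\sum_{j\in B}u_jv_j$, with associated seminorm $\|\cdot\|_B$.

## 2 Sampled Constraints as Least-Squares Problems

For a sample $S$ and $0<\beta<|S|$, let $\mathrm P(S,\beta)$ denote (1.3) on $S$ with risk level $\beta/|S|$. Call $x$ *degenerate* if $\ell_x$ vanishes on $S$.

**Lemma 2.1.** *A point $x\in\mathcal X$ is feasible for $\mathrm P(S,\beta)$ if and only if it is degenerate or $\min_{\tau\ge0}\|1+\tau\ell_x\|_S^2\le\beta$.*

*If the solution $x$ is nondegenerate, call the minimizing function $z=1+\tau\ell_x$ its certificate. Then $\tau>0$, and $z$ minimizes $\|\cdot\|_S$ over $K(x)$. Moreover $\|z\|_S^2=\beta$, unless $x$ is the least point of $\mathcal X$.* ◁

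**Proof.** Degenerate points are clearly feasible. Otherwise, let $\mu,\sigma^2$ be the sample mean and variance of $\ell_x$. The minimum equals $|S|$ if $\mu\ge0$, and $|S|\sigma^2/(\sigma^2+\mu^2)$ if $\mu<0$. This gives the equivalence, also for strict inequalities.

We have $\tau>0$ because $\beta<|S|$. Every $y\prec x$ is infeasible, so $z$ is minimal in $K(x)$. Finally, if the constraint is strict at $x$, a short step toward any $y\prec x$ would remain feasible. □

If $z$ minimizes a Euclidean seminorm over a convex set containing $z'$, then

$$\langle z,z'-z\rangle\ge0,\qquad\|z'-z\|^2\le\|z'\|^2-\|z\|^2.\tag{2.4}$$

The *leverage* of $j\in B$ is $h_j(B)\doteq\sup\{u_j^2:u\text{ affine},\ \|u\|_B\le1\}$. Leverages are the diagonal entries of an orthogonal projector of rank at most $D$. They lie in $(0,1]$, sum to at most $D$, and can only increase when $B$ shrinks.

### 2.1 Exposing points of high leverage

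We use the classical double sample of Vapnik and Chervonenkis [18]. Draw $2M$ i.i.d. points in $M$ pairs, and let independent fair coins select one index from each pair. The selection $S$ and its complement $T$ are independent samples. Put $s_j=1$ on $S$ and $s_j=-1$ on $T$.

Fix $\lambda>0$ and the data, and let $B$ consist of the indices not yet known to be in $T$. While some index of an unexposed pair has $h_j(B)>\lambda$, take the first such index and expose its coin. This is related to the iterative outlier removal of [5].

At termination, let $R$ be the exposed indices in $S$, and $U$ the unexposed indices. Let $L$ be the space of affine functions restricted to $R\cup U$. In arguments with pairs, $\|\cdot\|$ denotes $\|\cdot\|_{R\cup U}$.

**Lemma 2.2.** *Let $m=\lceil4D/\lambda\rceil$. Given the data, more than $m$ pairs are exposed with probability at most $e^{-m/8}$. Given also the exposed coins, the other coins are independent and fair, and*

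$$u_j^2\le\lambda\|u\|^2\qquad(u\in L,\ j\in U).\tag{2.5}$$

◁

**Proof.** An index that triggers an exposure belongs to $S$ with probability $1/2$. In that case it stays in $B$ with leverage above $\lambda$, so this happens at most $D/\lambda\le m/4$ times. Hoeffding's inequality for the first $m$ tosses gives the bound. The other claims follow from the stopping rule. □

Define $v_j\in L$ by $u_j=\langle v_j,u\rangle$ for all $u\in L$. Then $\sum_{R\cup U}v_jv_j^T$ is the identity on $L$, and $\|v_j\|^2\le\lambda$ on $U$. Furthermore,

$$\|u\|_S^2=\|u\|_R^2+\tfrac12\|u\|_U^2+\tfrac12\langle u,Z_Su\rangle,\qquad Z_S\doteq\sum_{j\in U}s_jv_jv_j^T.\tag{2.6}$$

## 3 Chance Constraints with Uncorrected Sample Moments

Our main result is as follows.

**Theorem 3.1.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $\epsilon\in(0,1/2]$ and $N\ge C_0n^4/\epsilon$. Then, for every closed convex $\mathcal X$, every $c$, and i.i.d. data from any distribution,*

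$$E\{V_N\}\le\epsilon-\frac{c_0}{n}\sqrt{\frac\epsilon N}.$$

◁

The proof rests on two lemmas. Define

$$\rho(t)\doteq\begin{cases}t^2,&t\le1/2,\\|t^2-1|,&t>1/2.\end{cases}$$

We have $\rho(t)\le3t^2$ everywhere and $\rho\ge1/16$ on $[1/4,3/4]$. For $t>1/2$, both $|t-1|$ and $(t-1)^2$ are at most $\rho(t)$.

**Definition 3.1.** A sample $S$ is *$W$-tight* if, for some $x\in\mathcal X$, the point $z$ of least norm in the closure of $K(x)$ in $\mathbb R^S$ satisfies

$$\big|\|z\|_S^2-\nu\big|\le W,\qquad\sum_{j\in S}\rho(z_j)\le W.$$

◁

### 3.1 Many violations force a tight sample

Given $N+1$ points, let $x^i$ solve (1.3) with point $i$ deleted. Let $I$ be the set of $i$ for which $x^i$ exists and violates constraint $i$. By symmetry,

$$E\{V_N\}=E\{|I|\}/(N+1).\tag{3.7}$$

This leave-one-out device is used for scenario programs in [1], and together with leverages for regression in [7].

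**Lemma 3.1.** *Let $100D\le W\le\nu$. If $|I|>\nu-W/10$, then the $N+1$ points form a $W$-tight sample, and $|I|\le\nu+9D$.* ◁

**Proof.** Norms and leverages refer to all $N+1$ points, and the subscript $-i$ omits point $i$. Let $\bar x$ be the greatest of the $x^i$, $i\in I$. We choose $x^*$ and $w$ in one of two ways.

(i) If the point of least norm in the closure of $K(\bar x)$ has squared norm at least $\nu+1$, call it $w$ and put $x^*=\bar x$.

(ii) Otherwise, the problem on all points with $\beta=\nu+1$ has a solution $x^*\preceq\bar x$. If $x^*$ were degenerate, it would be feasible after any deletion. Then $x^*=\bar x$, which is impossible because $\bar x$ violates a constraint. Let $w$ be the certificate of $x^*$.

Put $\xi=\|w\|^2-\nu$. We claim that

$$1-w_i\le2h_i\qquad(i\in I).\tag{3.8}$$

When $x^i$ is nondegenerate, let $z$ be its certificate, so that $z_i>1$. When it is degenerate, $\ell_{x^i}$ restricts to a positive multiple of the unit vector $e_i$, and $h_i=1$.

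Suppose first that $x^i\preceq x^*$ and $\xi\ge1$. In the nondegenerate case, (2.4) gives

$$(z_i-w_i)^2\le h_i\|z-w\|^2\le h_i(z_i^2-\xi)\le(z_i-1+h_i)^2.$$

Hence $1-w_i\le h_i$. The identity

$$h_iw_i^2-(1-h_i)\big[h_iz_i^2-(z_i-w_i)^2\big]=\big(w_i-(1-h_i)z_i\big)^2$$

also gives

$$w_i^2\ge(1-h_i)\xi.\tag{3.9}$$

In the degenerate case, $w+\tau e_i$ lies in the closure of $K(x^*)$ for all $\tau\ge0$. Thus $w_i\ge0$, and (3.8) and (3.9) hold again.

This covers (i). It also covers $x^i\prec x^*$ in (ii), since then $\xi=1$ by Lemma 2.1. If $x^i=x^*$ in (ii), then $w_i>1$.

It remains to treat $x^*\prec x^i$ in (ii). Here $x^*$ is infeasible after deleting $i$, so $\|w\|_{-i}^2>\nu$ and $|w_i|<1$. This proves (3.8) if $h_i=1$. Otherwise $x^i$ is nondegenerate, $\|z\|_{-i}^2=\nu$, and (2.4) gives $\|w-z\|_{-i}^2\le1-w_i^2$. Therefore

$$(1-h_i)(1-w_i)^2\le(1-h_i)(z_i-w_i)^2\le h_i\|w-z\|_{-i}^2\le h_i(1-w_i^2).$$

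Division by $1-w_i$ completes the proof of (3.8).

In case (i), summing (3.9) gives $\xi(|I|-D-1)\le\nu$, so $\xi\le2$. In case (ii), $\xi\le1$.

Next, (3.8) implies $w_i^2\ge1+\rho(w_i)-8h_i$ for $i\in I$. This is clear if $w_i\ge1$. If $1/2<w_i<1$, use $\rho(w_i)\le4h_i$; if $w_i\le1/2$, use $h_i\ge1/4$. Consequently,

$$\nu+2\ge\|w\|^2\ge|I|+\tfrac13\sum_j\rho(w_j)-8D.$$

Both assertions follow. □

### 3.2 Tight samples are unlikely

The next lemma is where independence of the samples is used.

**Lemma 3.2.** *There are absolute constants $\gamma\in(0,1)$ and $C_1$ with the following property. Let $C_1D^4\le\nu\le M/2$ and $W=\gamma\sqrt\nu/D$. Any event on which an i.i.d. sample of size $M$ is $W$-tight has probability at most $1/4$.* ◁

**Proof.** Put $\theta=10^{-4}$ and $\Delta=\theta\sqrt\nu/D$. We first choose $\gamma$ small and then $C_1$ large. Thus $W/\Delta$ is as small, and $W/D$ as large, as we need. The constants in $O(\cdot)$ depend on neither choice. Generate the sample as in Section 2.1.

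*Step 1: preliminary conditioning.* With probability at least $0.99$, the following holds:

(∗) No index set $\{j:z_j>1/2\}$, with $z$ affine, has at most $2.1\nu$ elements and contains at least $0.9\nu$ whole pairs.

To see this, fix the $2M$ points and pair them uniformly at random. The sets in question have VC dimension at most $D$, so there are at most $(2eM/D)^D$ of them by Sauer's lemma [13].

Put $\alpha=\nu/M\le1/2$ and $r=\lfloor\nu/10\rfloor$. For a set of size at most $2.1\nu$, the number of whole pairs has $r$-th factorial moment at most $M^r(1.05\alpha)^{2r}$. This number therefore reaches $0.9\nu$ with probability at most

$$\frac{M^r(1.05\alpha)^{2r}}{(0.8\nu)^r}\le(1.38\alpha)^r\le\alpha^{r/2}.$$

The union bound is at most $(2e\nu/D)^D2^{D-r/2}\le0.01$.

Apply Lemma 2.2 with $\lambda=500D/\nu$. With probability at least $0.98$, (∗) holds and at most $\nu/100$ pairs are exposed. Condition on such data and exposed coins. It suffices to show that $S$ is tight with conditional probability at most $0.2$. Suppose the contrary.

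*Step 2: the minimizers nearly agree on $U$.* We have

$$E\|Z_S\|_F^2\le\sum_U\|v_j\|^4\le\lambda D.$$

Put $\eta=10\sqrt{\lambda D}=O(D/\sqrt\nu)$, so that $\eta\le1/8$. By Markov's inequality, the set $\mathcal A_0$ of tight selections with $\|Z_S\|_F\le\eta$ has probability at least $0.19$.

For $S\in\mathcal A_0$, (2.6) gives $\|u\|_S^2\ge\|u\|^2/4$ on $L$. Choose $x_S$ as in Definition 3.1. The associated vector extends uniquely to a point $z^S$ in the closure of $K(x_S)$ in $L$, and $\|z^S\|^2\le8\nu$.

Order $\mathcal A_0$ according to $x_S$, breaking ties arbitrarily. If $S'$ precedes $S$ and $u=z^{S'}-z^S$, then (2.4) gives

$$\langle z^S,u\rangle_S\ge0.\tag{3.10}$$

Together with (2.6), it also gives

$$\tfrac14\|u\|^2\le\|z^{S'}\|_S^2-\|z^S\|_S^2\le2W+8\eta\nu.$$

By (2.5), $u_j^2=O(D^2/\sqrt\nu)$ on $U$. Hence $|u_j|\le1/4$ there.

Fix $S_*\in\mathcal A_0$ and define

$$A=\{j\in U:z_j^{S_*}>1/2\},\qquad B_S=\{j\in R:z_j^S>1/2\},\qquad\pi(S)=|A\cap S|.$$

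If $j\in U$ and the conditions $j\in A$ and $z_j^S>1/2$ disagree, then $z_j^S\in[1/4,3/4]$. The properties of $\rho$ therefore give, for $S\in\mathcal A_0$,

$$\|z^S-\mathbf1_{B_S}\|_R^2\le W,\qquad\|z^S-\mathbf1_A\|_{U\cap S}^2\le16W,\qquad\sum_{A\cap S}|z_j^S-1|\le16W,\tag{3.11}$$

$$\big||B_S|+\pi(S)-\nu\big|\le17W.\tag{3.12}$$

*Step 3: $\pi(S)$ fluctuates.* Up to an additive constant, $\pi(S)$ is binomial with parameters $q$ and $1/2$, where $q$ counts the unexposed pairs split by $A$. We have $q\le|A|\le4\|z^{S_*}\|^2\le32\nu$.

Also $q\ge\nu/100$. Otherwise, extend $z^{S_*}$ to an affine function, and consider all indices where it exceeds $1/2$. This set splits at most $\nu/50$ pairs, and it has between $0.99\nu$ and $1.01\nu$ elements in $S_*$. That contradicts (∗).

Thus each value of $\pi(S)$ has probability at most $q^{-1/2}\le10/\sqrt\nu$. By Chebyshev's inequality, the set

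$$\mathcal A=\{S\in\mathcal A_0:|\pi(S)-E\pi|\le30\sqrt\nu\}$$

has probability at least $0.18$.

*Step 4: a long chain of selections.* For selections $S,S'$ with signs $s,s'$, put

$$Y(S,S')=\sum_{j\in A\cap S}s_j'v_j,\qquad Z_{S,S'}=\sum_{j\in U}s_js_j'v_jv_j^T.$$

Call them *compatible* if

$$|\pi(S)-\pi(S')|>2\Delta,\qquad\|Y(S,S')\|^2,\ \|Y(S',S)\|^2\le W,\qquad\|Z_{S,S'}\|_F\le1/4.$$

Draw the unexposed coins of $S$ and $S'$ independently.

- The first condition fails with probability at most $10(4\Delta+1)/\sqrt\nu\le50\theta/D$.
- Given $S$, the signs in $Y(S,S')$ are independent. Hence $\|Y\|^2$ has mean at most $D$ and variance at most $2\sum_{j,l}\langle v_j,v_l\rangle^2\le2D$. Each condition on $Y$ fails with probability at most $2D/(W-D)^2\le\theta/D$.
- Since $E\|Z_{S,S'}\|_F^2\le2\lambda D$, the last condition fails with probability at most $32\lambda D\le\theta/D$.

Incompatibility therefore has probability at most $53\theta/D$.

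As in the standard proof of Mirsky's theorem, label each $S\in\mathcal A$ by the greatest length of an increasing sequence in $\mathcal A$ that ends at $S$ and has compatible consecutive terms. Selections with equal labels are incompatible. If there are $k$ labels, Cauchy–Schwarz gives $0.18^2/k\le53\theta/D$, so $k\ge5D$. Hence there is such a sequence $S_0,\dots,S_{4D}$.

*Step 5: the sets $B_i\doteq B_{S_i}$ are almost nested.* Put

$$P_i=|B_{i-1}\setminus B_i|,\qquad Q_i=|B_i\setminus B_{i-1}|,\qquad g_i=P_i-Q_i,\qquad u^i=z^{S_{i-1}}-z^{S_i}.$$

Fix $i$, and abbreviate $S=S_i$, $S'=S_{i-1}$, $u=u^i$. On $U$, the indicator of $S\cap S'$ is $(1+s+s'+ss')/4$. Thus

$$\|u\|_{S\cap S'}^2\ge\tfrac14\big(1-2\eta-\tfrac14\big)\|u\|^2\ge\tfrac18\|u\|^2.$$

By (3.11), the left side is at most $3(P_i+Q_i)+70W$. Hence

$$\|u\|^2=O(|g_i|+Q_i+W).\tag{3.13}$$

We now estimate the two parts of (3.10). By (3.11) and compatibility,

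$$\sum_{A\cap S}u_j=2\sum_{A\cap S\cap S'}u_j-\langle Y(S,S'),u\rangle\le64W+\sqrt W\|u\|.$$

It follows that $\langle z^S,u\rangle_{U\cap S}\le64W+5\sqrt W\|u\|$.

On $B_i$, write $u_j=(z_j^{S'}-1)-(z_j^S-1)$. Since $z_j^{S'}\le1/2$ outside $B_{i-1}$, tightness gives $\sum_{B_i}u_j\le2W-Q_i/2$. Thus

$$\langle z^S,u\rangle_R\le2W-Q_i/2+\sqrt W\|u\|.$$

Adding the two parts gives $Q_i/2\le66W+6\sqrt W\|u\|$. By (3.13),

$$Q_i=O\big(W+\sqrt{W|g_i|}\big).$$

Compatibility and (3.12) give $|g_i|\ge2\Delta-34W\ge\Delta$. If $g_i<0$, then $|g_i|\le Q_i$ forces $|g_i|=O(W)$, which is impossible for small $\gamma$. Hence $P_i\ge g_i\ge\Delta$.

By (3.12) and the definition of $\mathcal A$, we have $\sum_ig_i=|B_0|-|B_{4D}|\le61\sqrt\nu$. Cauchy–Schwarz now gives, for small $\gamma$,

$$\sum_iQ_i=O\Big(\sqrt{WD\sqrt\nu}\Big)=O(\sqrt{\gamma\nu})\le D\Delta/2.$$

*Step 6: a dimension count.* Let $F_i$ consist of the indices that leave the sets $B_0,B_1,\dots$ at step $i$ and enter at no step. The $F_i$ are disjoint, and their elements change membership only at step $i$.

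An index that enters $a\ge1$ times leaves at most $2a$ times. Such indices account for at most $D\Delta$ departures in total. Since every $P_i\ge\Delta$, at least $2D$ steps have $|F_i|\ge\Delta/2$.

Choose $2D$ of these steps, and form the square matrix

$$G_{il}=\frac1{|F_i|}\sum_{j\in F_i}u_j^l.$$

Its rank is at most $D$, because each $u^l$ lies in $L$. Its kernel thus has dimension at least $D$, so $\|G-I_{2D}\|_F^2\ge D$.

On the other hand, (3.11) gives $\|u^l-(\mathbf1_{B_{l-1}}-\mathbf1_{B_l})\|_R^2\le4W$. Each column of $G-I_{2D}$ therefore has squared norm at most $8W/\Delta$. Hence $\|G-I_{2D}\|_F^2\le16D\gamma/\theta<D$, a contradiction. □

**Proof of Theorem 3.1.** Take $M=N+1$ and $W=\gamma\sqrt\nu/D$. Since $D\le3n$, both lemmas apply when $C_0$ is large. They give

$$E\{|I|\}\le\tfrac34(\nu-W/10)+\tfrac14(\nu+9D)\le\nu-W/20.$$

By (3.7), the theorem holds with $c_0=\gamma/60$. □

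**Remark 3.1.** For $\epsilon\le1/2$, the sufficiency of (1.2) is a limiting case of Theorem 3.1. Take $\mathcal X=\{x\}$ with (1.2) strict, let $N\to\infty$, and use the law of large numbers. An arbitrarily small decrease of the constant term of the constraint covers equality. ★

**Remark 3.2.** With exact moments, $\kappa_\epsilon$ cannot be reduced. With sample moments it can. If $N\ge C_0n^4/\epsilon$ and $\epsilon'\doteq\epsilon+c_0\sqrt{\epsilon/N}/n\le1/2$, then the factor $\kappa_{\epsilon'}<\kappa_\epsilon$ still gives $E\{V_N\}\le\epsilon$. ★

### 3.3 The critical sample size

We next show that the fourth power of $n$ is necessary.

**Theorem 3.2.** *Let $\epsilon\le1/2$ and $16+4\log_2\nu\le n\le\nu$. There are a box $\mathcal X$, a vector $c$ and a finitely supported distribution for which (1.3) is always feasible and*

$$E\{V_N\}\ge\epsilon+\frac1N\Big(\frac n8-5-\frac{256\sqrt\nu}{n}\Big).$$

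◁

**Proof.** Put $k=\lfloor\nu\rfloor$, $\mu=k/(N+1)$, $\sigma=\sqrt\nu/N$, $m=\lfloor n/8\rfloor$ and $J=\lceil\log_2\sqrt\nu\rceil$. For $j=0,\dots,J$, divide $[\mu-2^j\sigma,\mu+2^j\sigma]$ into $\lceil m2^{-j}\rceil$ equal parts. Let $p_1<\dots<p_q$ be the resulting endpoints in $(0,3/4]$, and put $p_0=0$. Then $q\le2m+2(J+1)\le n/2$.

Draw $\zeta$ uniformly from $(0,1]$, and assign type $i\le q$ if $\zeta\in(p_{i-1},p_i]$. Assign $\lfloor n/2\rfloor$ further *rare* types to disjoint subintervals of $(3/4,1]$ of length $1/N$. Let $d^T\tilde x=x_i-1$ for type $i$, and $d^T\tilde x=-1$ if no type is assigned. Finally, set

$$\eta=\frac1{3\nu},\qquad\mathcal X=[0,1+\eta]^n,\qquad c_i=-\Lambda^{-i},\qquad\Lambda=2+2/\eta.$$

The point $x=0$ is always feasible.

A rare type is absent from the sample with probability $(1-1/N)^N\ge1/4$. Its variable then takes the value $1+\eta$. Rare types therefore contribute at least $\lfloor n/2\rfloor/(4N)$ to $E\{V_N\}$.

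Let $\zeta_{(k)}$ be the $k$-th smallest sampled value, and suppose $p_i<\zeta_{(k)}$. At most $\nu-1$ samples then have type at most $i$. The point with its first $i$ coordinates equal to $1+\eta$, and the others zero, is feasible by Lemma 2.1 with $\tau=1$. Comparing costs shows that the solution satisfies

$$1+\eta-x_l\le\frac2{\Lambda-1}<\eta\qquad(l\le i).$$

Hence the first $q$ types contribute at least $p_i$ to $V_N$.

The variable $\zeta_{(k)}$ has mean $\mu\le1/2$ and variance at most $\sigma^2$. Write $\min(\zeta_{(k)},3/4)=\mu+\sigma g$. Then $E\{g^2\}\le1$. Since $(t-1/4)_+\le t^2$, we also have $E\{\mu+\sigma g\}\ge\mu-\sigma^2$.

If $|g|\le2^J$, rounding $\mu+\sigma g$ down to a grid point $p_i$ loses at most $8\sigma(1+g^2)/m$. Otherwise $g>\sqrt\nu$, and the loss is at most $\sigma g^2/\sqrt\nu$. The expected contribution of the first $q$ types is thus at least

$$\mu-\sigma^2-\frac{16\sigma}m-\frac1N\ge\epsilon-\frac1N\Big(4+\frac{256\sqrt\nu}n\Big).$$

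Adding the rare types completes the proof. □

**Corollary 3.1.** *For $\epsilon\in(0,1/2]$, let $N^*(n,\epsilon)$ be the least positive integer such that $E\{V_N\}\le\epsilon$ for all $N\ge N^*(n,\epsilon)$, all problems in $n$ variables and all distributions. Then $N^*(n,\epsilon)$ lies between two positive absolute multiples of $n^4/\epsilon$.* ◁

**Proof.** The upper bound follows from Theorem 3.1. For large $n$, Theorem 3.2 with $N=\lfloor10^{-8}n^4/\epsilon\rfloor$ gives $E\{V_N\}>\epsilon$.

For bounded $n$, it suffices to show that $N^*\ge1/(16\epsilon)$. This is trivial if $\epsilon\ge1/16$. Otherwise, a single rare type with $N=\lfloor1/(5\epsilon)\rfloor$ gives $E\{V_N\}\ge1/(4N)>\epsilon$. □

Theorem 3.2 also shows that the margin in Theorem 3.1 has the right order whenever $n\ge16+4\log_2\nu$.

## 4 Guarantees with Assigned Confidence

We now bound $V_N$ itself. Uniform convergence over half-spaces [18] gives an $N^{-1/2}$ term that grows like $\sqrt n$. For the solution of (1.3), the dimension is needed only in the $N^{-1}$ term.

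We use three known facts. Here the $s_p$ are independent fair signs.

- For vectors $a_p$ in a Euclidean space, $\|\sum s_pa_p\|^2\le2t\sum\|a_p\|^2$ with probability at least $1-2e^{-t}$ [11, Theorem 3.5].
- For symmetric matrices, $E\operatorname{tr}\exp(\theta\sum s_pA_p)\le\operatorname{tr}\exp(\tfrac12\theta^2\sum A_p^2)$ [17].
- By Chernoff's bound, if $k$ is binomial with parameters $N,p$, then with probability at least $1-e^{-t}$,

$$Np\le k+\sqrt{2kt}+2t.\tag{4.14}$$

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For $\epsilon,\delta\in(0,1/2]$, every $N$, every problem (1.1), and i.i.d. data from any distribution, with probability at least $1-\delta$,*

$$V_N\le\epsilon+C\sqrt{\frac{\epsilon\ln(1/\delta)}N}+C\,\frac{n\ln(n/\delta)}N.$$

◁

**Proof.** Put $t=\ln(12/\delta)$. If the least point of $\mathcal X$ is feasible, it violates at most $\nu$ sampled constraints, by Lemma 2.1. This point is deterministic, so (4.14) handles the event that it is the solution.

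For the other cases, use $N$ pairs and apply Lemma 2.2 with

$$\eta=\frac1{4000},\qquad k_0=\frac t{\eta^2},\qquad\lambda=\frac{\eta^2}{800(t+\ln D)}.$$

Except with probability $e^{-t}$, only $O(D(t+\ln D))$ pairs are exposed. We shall expose more below, keeping $R$, $U$ and $\|\cdot\|$ fixed.

At each stage, let $\omega_j\in\{0,1/2,1\}$ be the conditional probability that $j\in S$, and put $\|u\|_\omega^2=\sum\omega_ju_j^2$. Except with probability $e^{-t}$,

$$\|u\|_\omega^2\ge\|u\|^2/4\qquad(u\in L)\tag{4.15}$$

holds at all stages, including complete exposure. Indeed, write $Z_S=\sum s_pA_p$ as a sum over pairs, so that $\sum A_p^2\preceq2\lambda I$. Doob's inequality applies to the submartingale $\operatorname{tr}\exp(-\theta E\{Z_S\mid\text{exposed coins}\})$. It bounds the probability that this conditional expectation ever has an eigenvalue below $-1/2$ by $De^{\theta^2\lambda-\theta/2}$. Take $\theta=1/(4\lambda)$ and use (2.6).

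By (4.15), a degenerate solution violates no constraint in $U$. It remains to treat solutions whose certificates have squared norm $\nu$.

*Step 1: stability.* List these certificates, over all selections, as $z^1,\dots,z^m$ in the order of their solutions. Put $z^{m+1}=0$, and for $0\le a\le1$ define

$$K_{i+a}=\operatorname{conv}\{z^1,\dots,z^i,(1-a)z^i+az^{i+1}\}.$$

Call $w$ an *$\omega$-minimizer* if it minimizes $\|\cdot\|_\omega$ over some $K_r$ and satisfies $\|w\|_\omega^2\le\nu$, with equality if $r>1$. One exists by continuity in $r$. The certificate of $S$ is a $\mathbf1_S$-minimizer.

Let $w$ be an $\omega$-minimizer and $w+u$ an $\omega'$-minimizer, with parameters $r,r'$. Write $\mathcal E(f,g)=\sum(\omega_j'-\omega_j)f_jg_j$. Then

$$\|u\|_{\omega'}^2\le|\mathcal E(w,w)|+2|\mathcal E(w,u)|.\tag{4.16}$$

If $r=r'=1$, then $u=0$. If $r\le r'$ and $r'>1$, use (2.4) for $\omega'$. If $r'<r$, expand $\|w+u\|_{\omega'}^2\le\|w\|_\omega^2$ and use $\langle w,u\rangle_\omega\ge0$.

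*Step 2: exposing isolated large values.* Let $w$ be a current $\omega$-minimizer, and let $\mu$ be the largest unexposed $w_j^2$, or zero if there is none. If $\mu>32$ and at most $k_0$ unexposed indices have $w_j^2>\mu/4$, expose their pairs and repeat. Otherwise stop.

By (4.15) and (4.16), the change $u$ in one round satisfies

$$\tfrac14\|u\|^2\le k_0\mu+\sqrt{2k_0\mu}\,\|u\|.$$

Hence $\|u\|\le7\sqrt{k_0\mu}$, and (2.5) gives $|u_j|\le\sqrt\mu/4$ on $U$. Each round thus multiplies $\sqrt\mu$ by at most $3/4$. Initially $\mu\le2\lambda\nu\le\nu/t$. There are therefore at most $3\sqrt{\nu/t}$ rounds, exposing $O(\sqrt{\nu t})$ pairs.

*Step 3: the remaining coins.* Split the unexposed indices into $H=\{j:w_j^2>8\}$ and its complement $G$. Put $\Lambda=\|w\|_H^2$. The stopping rule gives $\mu\le32+4\Lambda/k_0$. For $F=G,H$, let

$$\alpha_F=\Big|\sum_Fs_jw_j^2\Big|,\qquad\beta_F=\Big\|\sum_Fs_jw_jv_j\Big\|.$$

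Group the terms by pairs and apply the first fact above. Except with probability $8e^{-t}$,

$$\alpha_G^2\le64t\nu,\qquad\beta_G^2\le32tD,\qquad\alpha_H^2\le4t\mu\Lambda,\qquad\beta_H^2\le4t\lambda\Lambda.$$

Consequently,

$$\Xi\doteq\alpha_G+\alpha_H+\beta_G^2+\beta_H^2\le5\eta\Lambda+8\sqrt{\nu t}+32tD+16t/\eta.$$

Let $z=w+u$ be the certificate of $S$. By (4.15) and (4.16), $\|u\|^2\le32\Xi$. Also,

$$\|z\|_{G\cap T}^2\le\nu-\|z\|_{H\cap S}^2+\alpha_G+2\beta_G\|u\|+\|u\|^2,$$

$$\|z\|_{H\cap S}^2\ge\tfrac12\|w\|_{H\cap S}^2-\|u\|^2\ge\tfrac14(\Lambda-\alpha_H)-\|u\|^2.$$

A violated constraint has $z_j>1$, and $|H|\le\Lambda/8$. The number of unexposed violations in $T$ is therefore at most

$$|H|+\|z\|_{G\cap T}^2\le\nu-\Lambda/8+97\,\Xi\le\nu+O(\sqrt{\nu t}+tD).$$

Adding the exposed pairs, the number $k$ of violations in $T$ is at most $\nu+O(\sqrt{\nu t}+D(t+\ln D))$. Given the selected sample, $k$ is binomial with parameters $N,V_N$, so (4.14) gives the result. The exceptional probabilities sum to at most $12e^{-t}=\delta$. □

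## 5 Applications

### 5.1 Several uncertain constraints

The model of [2] has several independent rows, each with its own risk level $\epsilon_i$. Replace each row by its constraint from (1.3), using independent samples for different rows. Conditionally on the other samples, all constraints except the $i$-th can be absorbed into $\mathcal X$. Both upper bounds therefore apply to each row with $\epsilon_i\le1/2$. In particular, $C_0n^4/\epsilon_i$ samples suffice for row $i$, however many rows there are.

### 5.2 Portfolio optimization

In [2, Section 5.1], a portfolio of $n$ assets is chosen from a compact convex set under a bound on the shortfall probability. Suppose the objective is fixed in advance, $\epsilon\le1/2$, and the returns are i.i.d. If the shortfall constraint uses the moments of $N\ge C_0n^4/\epsilon$ past returns, then the probability of obtaining a portfolio that next falls strictly below the target is less than $\epsilon$. This holds even when the returns have infinite variance.

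## 6 Conclusions

For i.i.d. data and $\epsilon\le1/2$, the cone constraint of [2] can be used with sample moments and without correction. Its optimal solution has expected violation probability at most $\epsilon$, for every distribution, beyond a critical sample size of order $n^4/\epsilon$. With assigned confidence, the dimension enters only through an $N^{-1}$ term. We have not determined the sharp constants, or whether the logarithmic factor in that term is needed.
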